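\documentclass[11pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm,geometry,booktabs}
\usepackage{natbib}\bibpunct{(}{)}{;}{a}{,}{,}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{remark}{Remark}[section]
\newcommand{\K}{\mathcal K}
\newcommand{\C}{\mathcal C}
\newcommand{\M}{\mathcal M}
\newcommand{\one}{\mathbf 1}
\newcommand{\gen}{\mathrm{gen}}
\newcommand{\sym}{\mathrm s}
\newcommand{\uni}{\mathrm u}
\newcommand{\us}{\mathrm{us}}
\newcommand{\ES}{\mathrm{ES}}
\newcommand{\Var}{\mathrm{Var}}
\newcommand{\dist}{\mathrm{dist}}
\allowdisplaybreaks

\title{Sharp limits on the value of symmetry and unimodality in worst-case risk assessment}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We ask how much symmetry or unimodality can lower a worst-case risk bound. We prove that every square-integrable random variable is dominated in convex order by a unimodal variable with at most $9/7$ times its variance, and by a symmetric unimodal variable with at most $9/4$ times its variance. Both constants are optimal. Consequently, for any concave distortion and prescribed mean and variance, the worst-case risk loading keeps at least the fraction $\sqrt7/3$ of its value under unimodality, and $2/3$ under symmetric unimodality. The $2$-Wasserstein distance from any distribution to the unimodal class is at most $\sqrt2/3$ standard deviations, and the fair two-point laws are the only nondegenerate extremals. For a symmetric unimodal reference distribution, the factor $2/3$ remains valid and sharp at every Wasserstein budget above the feasibility threshold. For such references, and for concave distortion risk measures that use only quantiles above a level $\alpha\ge2/3$, adding unimodality to symmetry accounts for at most the fraction $(18\alpha-8)^{-1/2}$ of the total tightening. This constant is also sharp.
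\end{abstract}

\section{Introduction}\label{sec:intro}

Worst-case risk bounds based on a mean and a variance are often too large to be useful. A common remedy is to assume that the loss is symmetric, unimodal, or both. Such an assumption has costs. It may be wrong, it complicates the computation, and together with a Wasserstein constraint it may leave no admissible distribution at all. It is therefore useful to know beforehand how much the assumption can achieve and how large a Wasserstein budget it can require.

Our starting point is the work of \citet{LZZ26}, who characterize worst-case distortion riskmetrics over symmetric, and symmetric unimodal, distributions with given moments in a Wasserstein ball. For symmetric unimodal laws, projection onto one cone plays two roles in their analysis. Applied to the reference quantile, it gives the smallest feasible budget. Applied to the derivative of the distortion, it gives the worst-case value at large budgets. For a concave distortion both inputs are monotone functions, so one question governs both quantities: \emph{how far can a monotone function lie from the quantile functions of a given shape?} Their experiments raise two further questions. Symmetry gives tighter bounds than unimodality in their examples, a finding they confine to those examples. In their simulations, symmetry lowers worst-case Expected Shortfall (ES) by $6.7$--$10.0\%$, and unimodality lowers it by only a further $0.6$--$0.9\%$. Do these observations reflect general facts?

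Much is known about individual risk measures. \citet{LSWY18} and \citet{BKV20} obtain explicit bounds for Range Value-at-Risk and ES under moment and shape constraints. General distortions are treated by \citet{SZ23} under symmetry and by \citet{BPV24} under a Wasserstein constraint. Under unimodality, \citet{ZBYS26} and \citet{ZY25} bound the worst-case value from below by testing one-parameter families of piecewise linear quantiles, and from above by mixing ES bounds. \citet{LVXY26} describe it exactly through a projection that must in general be computed. To our knowledge, no earlier work gives sharp comparisons between the unimodal and unrestricted bounds that hold uniformly over distortions.

There are also geometric precedents. Wasserstein measures of asymmetry are studied by \citet{Pet02} and \citet{Kas18}, and our distance bound for symmetry alone is equivalent to the known bound $1/2$ for Petitjean's univariate chiral index. Distance to unimodality in the uniform metric is the dip of \citet{HH85}. \citet{MW26} use Wasserstein projections for shape-constrained estimation. Sharp convex-order comparisons with a Gaussian, rather than with a shape class, appear in \citet{DP26} and \citet{Zha26}.

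\begin{table}[htbp]
\centering
\caption{The least $\kappa_{ij}$ such that every $X$ in class $i$ is dominated in convex order by some $Y$ in class $j$ with $\Var(Y)\le\kappa_{ij}\Var(X)$. The upper bounds in bold are the new ones; the others follow from classical constructions.}
\label{tab:kappa}
\begin{tabular}{lccc}
\toprule
Class $i$ of $X$ & $Y$ symmetric & $Y$ unimodal & $Y$ symmetric unimodal\\
\midrule
General & $2$ & $\mathbf{9/7}$ & $\mathbf{9/4}$\\
Symmetric & $1$ & $\mathbf{9/7}$ & $4/3$\\
Unimodal & $2$ & $1$ & $2$\\
\bottomrule
\end{tabular}
\end{table}

This paper makes three contributions.

First, we determine all constants in Table~\ref{tab:kappa}. For general $X$, the classical constructions give $4/3$ for a unimodal majorant and $8/3$ for a symmetric unimodal one. The known ES formulas show that one cannot go below $9/7$ and $9/4$, and we prove that these values suffice for every $X$. The unimodal case is the main difficulty, because unimodal quantile functions do not form a convex set \citep[see][Example~1.5]{ZM26}. We show that the mode can always be placed at a quartile, selected by a simple skewness test.

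Second, we derive the largest possible feasibility thresholds and the largest possible reductions of moment-based risk bounds for concave distortions. If the reference is symmetric and unimodal, the comparisons among the general, symmetric, and symmetric unimodal classes hold at every feasible Wasserstein budget.

Third, we prove general versions of the two numerical observations above, for symmetric unimodal references and concave distortion risk measures concentrated above a level $\alpha\ge2/3$. At every feasible budget, symmetry gives a bound at least as tight as unimodality. Adding unimodality to symmetry lowers the loading by less than $6\%$ and accounts for at most half of the total tightening.

Section~\ref{sec:form} fixes the notation. Section~\ref{sec:major} contains the convex-order results, and Section~\ref{sec:risk} applies them to worst-case risk. Section~\ref{sec:num} gives an example, and Section~\ref{sec:concl} concludes. Appendices~\ref{app:A} and~\ref{app:B} contain the proofs.

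\section{Problem formulation}\label{sec:form}

\subsection{Distortion riskmetrics and uncertainty sets}

Let $\M^{\gen}$ be the set of distributions on $\mathbb R$ with finite variance. Let $\M^{\sym}$, $\M^{\uni}$ and $\M^{\us}$ be its symmetric, unimodal, and symmetric unimodal subclasses. A distribution function is unimodal if it is convex to the left of some point and concave to its right; that point may carry an atom.

Fix $\mu\in\mathbb R$, $\sigma>0$, and a reference $F\in\M^{\gen}$ with mean $\mu_F$ and standard deviation $\sigma_F>0$. We write $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ for the inner product and norm of $L^2(0,1)$, and $d_W(F,G)=\|F^{-1}-G^{-1}\|$. For $\epsilon\in[0,\infty]$, let $\M^j_\epsilon$ consist of those $G\in\M^j$ with mean $\mu$, variance $\sigma^2$, and $d_W^2(F,G)\le\epsilon$.

By a \emph{concave distortion} we mean a continuous concave function $g$ on $[0,1]$ with $g(0)=0$ and $g'\in L^2(0,1)$. Its riskmetric is $\rho_g(G)=\int_0^1g'(1-u)G^{-1}(u)\,du$. Examples are $\ES_\alpha$, Gini deviation, and mean-median deviation. When $\M^j_\epsilon$ is nonempty, the \emph{worst-case loading} is
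\[
L_j(\epsilon)=\sup_{G\in\M^j_\epsilon}\rho_g(G)-\mu g(1).
\]
We seek sharp comparisons of these loadings across classes, uniformly in $g$.

\subsection{Quantile cones and convex order}

Let $\mathcal H$ be the mean-zero subspace of $L^2(0,1)$, and let $\K_j\subset\mathcal H$ be the set of centered quantile functions of members of $\M^j$. Thus $\K:=\K_{\gen}$ consists of the nondecreasing elements of $\mathcal H$. With $x^{\mathrm a}(u)=[x(u)-x(1-u)]/2$, we have $\K_{\sym}=\{x\in\K:x=x^{\mathrm a}\}$.

For $\xi\in[0,1]$, let $\K_\xi$ consist of those $x\in\K$ that are continuous on $(0,1)$, concave on $(0,\xi)$, and convex on $(\xi,1)$. Then
\[
\K_{\uni}=\bigcup_{\xi\in[0,1]}\K_\xi,\qquad \K_{\us}=\K_{\sym}\cap\K_{1/2},
\]
and $\K$, $\K_{\sym}$, $\K_\xi$, $\K_{\us}$ are closed convex cones; see \citet{LVXY26} and \citet{LZZ26}. The projection $P_\C$ onto a closed convex cone $\C$ satisfies
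\begin{equation}\label{eq:proj}
\|P_\C h\|^2=\|h\|^2-\dist^2(h,\C),\qquad
\|P_\C h\|=\max_{y\in\C,\ \|y\|\le1}\langle h,y\rangle,
\end{equation}
and $\langle h,y\rangle\le\langle P_\C h,y\rangle$ for $y\in\C$. If $\C\subset\K_{\sym}$, then $P_\C h=P_\C h^{\mathrm a}$.

The centered steps $e_a=\one_{(a,1)}-(1-a)$, $0<a<1$, satisfy
\[
\langle e_a,e_b\rangle=a(1-b),\qquad a\le b.
\]
Their finite nonnegative combinations are dense in $\K$, as one sees by averaging over dyadic intervals. In particular, $\langle x,y\rangle\ge0$ for $x,y\in\K$.

For $x,y\in\K$, write $x\preceq y$ if $\langle\gamma,x\rangle\le\langle\gamma,y\rangle$ for all $\gamma\in\K$. This says that $\int_a^1x\le\int_a^1y$ for all $a$, which is the convex order $\le_{cx}$ of the corresponding laws \citep[Section~3.A]{SS07}.

Finally, put $\gamma_g(u)=g'(1-u)-g(1)$, so that $\gamma_g\in\K$, and
\[
f=\frac{F^{-1}-\mu_F}{\sigma_F},\qquad
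A_F=(\mu-\mu_F)^2+\sigma^2+\sigma_F^2,\qquad
d_\epsilon=\Bigl(\frac{A_F-\epsilon}{2\sigma\sigma_F}\Bigr)_+ .
\]
If $G^{-1}=\mu+\sigma x$ with $x\in\K$ and $\|x\|=1$, then
\begin{equation}\label{eq:dw}
d_W^2(F,G)=A_F-2\sigma\sigma_F\langle f,x\rangle .
\end{equation}
Hence
\begin{equation}\label{eq:L}
L_j(\epsilon)=\sigma\sup\{\langle\gamma_g,x\rangle:x\in\K_j,\ \|x\|=1,\ \langle f,x\rangle\ge d_\epsilon\}.
\end{equation}
For $\gamma\in\K$, define $N_j(\gamma)=\sup\{\langle\gamma,y\rangle:y\in\K_j,\ \|y\|=1\}$. Then $L_j(\infty)=\sigma N_j(\gamma_g)$, while the feasibility threshold of class $j$ is $A_F-2\sigma\sigma_FN_j(f)$.

\section{Symmetric and unimodal majorants}\label{sec:major}

\subsection{Duality and two projection inequalities}

The first lemma reduces the construction of a majorant to a lower bound on projections. For $\C=\K_{\us}$, part~(ii) is the dual representation of \citet[Theorem~4.1]{LZZ26}.

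\begin{lemma}[Duality]\label{lem:dual}
Let $\C\subset\K$ be a closed convex cone.
\begin{enumerate}
\item[(i)] Let $x\in\K$, $h\in\mathcal H$ and $d\in\mathbb R$ satisfy $\langle\gamma,x\rangle+\lambda d\le\|P_\C(\gamma+\lambda h)\|$ for all $\gamma\in\K$ and $\lambda\ge0$. Then some $y\in\C$ has $\|y\|\le1$, $x\preceq y$, and $\langle h,y\rangle\ge d$.
\item[(ii)] If $f\in\C$, $\gamma\in\K$ and $0\le d\le1$, then
\[
\sup\{\langle\gamma,y\rangle:y\in\C,\ \|y\|=1,\ \langle f,y\rangle\ge d\}
=\inf_{\lambda\ge0}\{\|P_\C(\gamma+\lambda f)\|-\lambda d\}.
\]
\end{enumerate}
\end{lemma}

\begin{proposition}\label{prop:us}
Every $\gamma\in\K$ satisfies $\|P_{\K_{\us}}\gamma\|\ge\frac23\|\gamma\|$.
\end{proposition}

Without symmetry, the transition point $\xi$ must be chosen. For $x\in\K$, compare the average of its two outer thirds with its lower median:
\begin{equation}\label{eq:skew}
\int_0^{1/3}x(u)\,du+\int_{2/3}^1x(u)\,du\ \ge\ \tfrac23\,x(\tfrac12-).
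\end{equation}
Since $x(\frac12-)\le x(\frac12+)$, either $x$ or its reflection $-x(1-\cdot)$ satisfies \eqref{eq:skew}.

\begin{proposition}\label{prop:u}
Let $x\in\K$ have norm one and satisfy \eqref{eq:skew}. Then
\[
\|P_{\K_{1/4}}\gamma\|\ge\frac{\sqrt7}3\langle\gamma,x\rangle\qquad\text{for all }\gamma\in\K .
\]
For $\gamma=x$, the inequality is strict unless $x=2e_{1/2}$.
\end{proposition}

The proof fits each step $e_a$ by an element of $\K_{1/4}$. Steps somewhat to the left of $1/2$ are fitted too poorly to give the constant. Condition \eqref{eq:skew} compensates by limiting their correlation with $x$. One pointwise inequality for pairs of steps combines the two effects.

\subsection{Sharp constants and feasibility}

From now on, $(i,j)$ indexes an entry of Table~\ref{tab:kappa}, and $c_{ij}=\kappa_{ij}^{-1/2}$.

\begin{theorem}\label{th:main}
For every $X$ with law in $\M^i$, there exists $Y$ with law in $\M^j$ such that
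\[
X\le_{cx}Y,\qquad \Var(Y)\le\kappa_{ij}\Var(X).
\]
None of the constants can be lowered. Moreover,
\begin{equation}\label{eq:angle}
\inf\{N_j(x):x\in\K_i,\ \|x\|=1\}=c_{ij}.
\end{equation}
\end{theorem}

By the theorem of \citet{Str65}, the variables can be coupled so that $\mathbb E[Y\mid X]=X$. Any square-integrable $X$ can thus be made unimodal by adding conditionally centered noise of variance at most $\frac27\Var(X)$.

\begin{corollary}[Distance and feasibility]\label{cor:dist}
Let $F\in\M^i$. Then
\[
\inf_{G\in\M^j}d_W^2(F,G)\le(1-c_{ij}^2)\sigma_F^2,
\]
and $\M^j_\epsilon$ is nonempty for $\epsilon\ge A_F-2c_{ij}\sigma\sigma_F$. Neither assertion holds for all $F\in\M^i$ with a larger constant in place of $c_{ij}$. In particular,
\[
\inf_{G\in\M^{\uni}}d_W(F,G)\le\frac{\sqrt2}3\sigma_F,\qquad
\inf_{G\in\M^{\us}}d_W(F,G)\le\frac{\sqrt5}3\sigma_F .
\]
The first of these two bounds is an equality if and only if $F$ has two atoms of mass $1/2$.
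\end{corollary}

When $(\mu,\sigma)=(\mu_F,\sigma_F)$, the suprema over $F$ of the feasibility thresholds are therefore $(2-2\sqrt7/3)\sigma^2$ for unimodality, $(2-\sqrt2)\sigma^2$ for symmetry, and $\frac23\sigma^2$ for both.

\section{Worst-case risk under shape constraints}\label{sec:risk}

\subsection{Arbitrary reference distributions}

If $X\sim G$ has mean $\mu$, let $G^{[c]}$ denote the law of $\mu+c(X-\mu)$.

\begin{theorem}\label{th:any}
Put $c=c_{ij}$ and $\epsilon'=c\epsilon+(1-c)A_F$, and suppose $\M^i_\epsilon\ne\emptyset$. For each $G\in\M^i_\epsilon$ there is $\widetilde G\in\M^j_{\epsilon'}$ with $G^{[c]}\le_{cx}\widetilde G$. Consequently, every concave distortion satisfies
\[
L_j(\epsilon')\ge c_{ij}L_i(\epsilon).
\]
At $\epsilon=\infty$, each factor $c_{ij}$ is optimal. For nonlinear $g$, the equality $L_{\uni}(\infty)=\frac{\sqrt7}3L_{\gen}(\infty)$ holds exactly when $g(t)-tg(1)$ is a positive multiple of $\min\{t,1-t\}$.
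\end{theorem}

The distribution $\widetilde G$ does not depend on $g$. The comparison therefore extends to every functional that is positively homogeneous, translation equivariant, and increasing in convex order. This includes all real-valued law-invariant coherent risk measures on $L^2$. Under moment constraints alone, unimodality lowers each of their worst-case loadings by less than $12\%$.

\subsection{Correctly specified reference distributions}

Some enlargement of the budget is necessary in Theorem~\ref{th:any}, since $\M^j_\epsilon$ may be empty. If $F\in\M^j$, however, class $j$ is feasible from $\epsilon_{\min}=(\mu-\mu_F)^2+(\sigma-\sigma_F)^2$ onward.

\begin{theorem}\label{th:same}
Let $(i,j)$ be $(\gen,\sym)$, $(\gen,\us)$ or $(\sym,\us)$, and suppose $F\in\M^j$ and $\epsilon\ge\epsilon_{\min}$. Then the distribution $\widetilde G$ in Theorem~\ref{th:any} can be chosen in $\M^j_\epsilon$. In particular, for $F\in\M^{\us}$ and every concave distortion,
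\[
L_{\sym}(\epsilon)\ge\frac1{\sqrt2}L_{\gen}(\epsilon),\qquad
L_{\us}(\epsilon)\ge\frac23L_{\gen}(\epsilon),\qquad
L_{\us}(\epsilon)\ge\frac{\sqrt3}2L_{\sym}(\epsilon).
\]
For $i=\gen$, the factor is optimal for each fixed $F\in\M^j$ and each $\epsilon>\epsilon_{\min}$: the ratio $L_j(\epsilon)/L_{\gen}(\epsilon)$ for $\ES_\alpha$ tends to $c_{ij}$ as $\alpha\uparrow1$.
\end{theorem}

\subsection{Tail risk measures}

We can say more when the distortion ignores the lower two thirds of the distribution.

\begin{theorem}\label{th:tail}
Let $2/3\le\alpha<1$, and let $g$ be a concave distortion equal to $1$ on $[1-\alpha,1]$. Suppose $F\in\M^{\us}$ and $\epsilon\ge\epsilon_{\min}$. Then:
\begin{enumerate}
\item[(i)] $L_{\sym}(\epsilon)\le L_{\uni}(\epsilon)$. This remains true if the unimodal class is restricted to the transition $\xi=1/2$.
\item[(ii)] $L_{\us}(\epsilon)\ge\frac{2\sqrt2}3L_{\sym}(\epsilon)$.
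\item[(iii)] The further tightening due to unimodality satisfies
\[
L_{\sym}(\epsilon)-L_{\us}(\epsilon)\le\frac{L_{\gen}(\epsilon)-L_{\us}(\epsilon)}{\sqrt{18\alpha-8}} .
\]
\end{enumerate}
For each $\alpha$, the constants in (ii) and (iii) are the best that hold for all such $F$ and $\epsilon$, even when $\rho_g=\ES_\alpha$.
\end{theorem}

The largest share of unimodality in (iii) is $1/2$ at $\alpha=2/3$ and about $0.324$ at $\alpha=0.975$.

\begin{remark}[The role of concavity]
Consider Value-at-Risk with $\epsilon=\infty$, using the formulas in \citet[Propositions~3.2--3.4]{ZBYS26}. For $1/2<\alpha<5/6$, the symmetric loading is $\sigma/\sqrt{2(1-\alpha)}$ and the symmetric unimodal loading is $\sqrt3(2\alpha-1)\sigma$. The latter vanishes as $\alpha\downarrow1/2$, so no positive factor compares these classes over all distortions. For $\alpha\ge5/6$, the unimodal loading is $\sigma\sqrt{4/(9(1-\alpha))-1}$, which reverses the inequality in Theorem~\ref{th:tail}(i).
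\end{remark}

\section{Numerical example}\label{sec:num}

Take $F=N(0,1)$, $(\mu,\sigma)=(0,1)$, and $\rho_g=\ES_{0.975}$. Formula \eqref{eq:bracket} in Appendix~\ref{app:B} gives $L_{\gen}$ and $L_{\sym}$ exactly and bounds $L_{\us}$ from below, without computing a projection. Table~\ref{tab:num} reports the values.

\begin{table}[htbp]
\centering
\caption{Worst-case $\ES_{0.975}$ around a standard normal reference.}
\label{tab:num}
\begin{tabular}{cccccc}
\toprule
$\epsilon$ & $L_{\gen}$ & $L_{\sym}$ & $L_{\us}$ & $1-L_{\sym}/L_{\gen}$ & $1-L_{\us}/L_{\sym}$\\
\midrule
$0.0083$ & $2.855$ & $2.675$ & $\ge2.647$ & $6.3\%$ & $\le1.1\%$\\
$0.1$ & $4.029$ & $3.411$ & $\ge3.316$ & $15.3\%$ & $\le2.8\%$\\
$0.5$ & $5.584$ & $4.275$ & $\ge4.074$ & $23.4\%$ & $\le4.7\%$\\
$\infty$ & $6.245$ & $4.472$ & $\ge4.216$ & $28.4\%$ & $\le5.8\%$\\
\bottomrule
\end{tabular}
\end{table}

The first row uses the median calibrated budget of \citet{LZZ26} for normal samples of size $1000$, where they observe reductions of $6.7\%$ and $0.6\%$. Their references are empirical distributions, to which Theorem~\ref{th:tail} does not apply. The row is the population counterpart of their experiment.

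\section{Conclusion}\label{sec:concl}

The constants in Table~\ref{tab:kappa} measure three things: the variance needed to dominate a law by one of a given shape, the largest feasibility threshold of that shape, and the largest reduction it can bring to a moment-based bound for a concave distortion. For the general, symmetric, and symmetric unimodal classes, the comparisons survive a Wasserstein constraint around a reference of the required shape. We have not determined whether $L_{\uni}(\epsilon)\ge\frac{\sqrt7}3L_{\gen}(\epsilon)$ holds at finite budgets for every unimodal reference. Our argument needs the reference and the majorant to lie in one convex cone.

\appendix

\section{Proofs of the results in Section~\ref{sec:major}}\label{app:A}

\subsection{Proof of Lemma~\ref{lem:dual}}

The set $B=\{y\in\C:\|y\|\le1\}$ is convex and weakly compact.

For (i), let $\K^\circ$ be the polar cone of $\K$ in $\mathcal H$. The set
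\[
E=\{(y,\langle h,y\rangle):y\in B\}+\K^\circ\times(-\infty,0]
\]
is closed and convex in $\mathcal H\times\mathbb R$. By \eqref{eq:proj} and $\K^{\circ\circ}=\K$, its support function at $(\gamma,\lambda)$ is $\|P_\C(\gamma+\lambda h)\|$ if $\gamma\in\K$ and $\lambda\ge0$, and $+\infty$ otherwise. The hypothesis therefore gives $(x,d)\in E$, which is the assertion.

For (ii), apply the minimax theorem \citep{Sio58} to $\langle\gamma+\lambda f,y\rangle-\lambda d$ on $B\times[0,\infty)$. This proves the identity with $\|y\|\le1$ in place of $\|y\|=1$. Inner products on $\K$ are nonnegative, so normalizing a nonzero feasible $y$ preserves feasibility and does not lower the objective. The point $y=0$ can be replaced by $f$. \qed

\subsection{Least-squares fits of a step}

For $0<t\le1/2$ and $v\in(0,1)$, set
\[
\pi_t(v)=\frac43\Bigl(1-\frac{2v}{3t}\Bigr)_+,\qquad \varrho_t=\one_{(0,t)}-\pi_t .
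\]
These ramps have the shape of the known extremal quantiles for ES under unimodality \citep{LSWY18,BKV20}.

\begin{lemma}\label{lem:hinge}
The function $\varrho_t$ is orthogonal to every function that is affine on $(0,3t/2)$, and $\langle\varrho_t,y\rangle\le0$ whenever $y\in L^2$ is convex there. Moreover, $\|\pi_t\|^2=8t/9$, $\|\varrho_t\|^2=t/9$, and $\langle\varrho_s,\varrho_t\rangle\le s/9$ for $s\le t$.
\end{lemma}

\begin{proof}
Integration gives $\int\pi_t=t$, $\int v\pi_t(v)\,dv=t^2/2$ and $\|\pi_t\|^2=8t/9$. The orthogonality and the value of $\|\varrho_t\|^2$ follow. On $(0,3t/2)$, the signs of $\varrho_t$ are $-,+,-$, with changes at $3t/8$ and $t$. Subtracting from a convex $y$ its affine interpolant at these points produces the opposite signs, so $\langle\varrho_t,y\rangle\le0$.

For $s\le t$, the function $\pi_t$ is affine on $(0,3s/2)$, and $\varrho_s\le0$ on $(s,1)$. Hence $\langle\varrho_s,\varrho_t\rangle=\int_0^t\varrho_s\le\int_0^s\varrho_s=\|\varrho_s\|^2$.
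\end{proof}

Let $S_\xi$ be the space of continuous functions that are affine on $[0,\xi]$ and on $[\xi,1]$.

\begin{lemma}\label{lem:spline}
Let $\xi\in[1/4,3/4]$, $s\in[2/3,1]$, $t=s(1-\xi)$ and $\theta=s-2/3$. The orthogonal projection $p$ of $\one_{(1-t,1)}$ onto $S_\xi$ is nondecreasing and has
\[
p(0)=-\tfrac32t\theta,\qquad p(\xi)=3t\theta,\qquad p(1)=3(s-s^2/2)-\tfrac32t\theta .
\]
Its squared error is
\begin{equation}\label{eq:spline}
\|\one_{(1-t,1)}-p\|^2=\frac t9+\frac34t\theta^2(2-\theta-3t).
\end{equation}
\end{lemma}

\begin{proof}
Use the basis $(\xi-u)_+$, $(u-\xi)_+$, $1$. The first two normal equations are
\[
p(0)/3+p(\xi)/6=0,\qquad p(1)/3+p(\xi)/6=s-s^2/2 .
\]
Given these, the third reads $p(\xi)/4+\frac32t(1-s/2)=t$. Solving gives the stated values. Since $0\le p(\xi)\le t\le3/4$ and $p(1)\ge4/3-p(\xi)/2$, the function $p$ is nondecreasing. The squared error equals
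\[
\int_{1-t}^1(1-p)=t[1-p(1-t/2)]=t\bigl[1-\tfrac34s(2-s)^2-\tfrac94t\theta^2\bigr].
\]
Now use $\frac34s(2-s)^2=\frac89-\frac34\theta^2(2-\theta)$.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:us}}

By density, we may assume $\gamma=\sum_m\nu_me_{a_m}$, a finite sum with $\nu_m\ge0$. With $t_m=\min\{a_m,1-a_m\}$,
\[
\gamma^{\mathrm a}(1-v)=\tfrac12\sum_m\nu_m\one_{(0,t_m)}(v),\qquad 0<v<\tfrac12 .
\]
Put $\psi_t=\pi_t$ for $t\le1/3$. For $1/3\le t\le1/2$, put $\psi_t(v)=12t(1-t)(\frac12-v)_+$, the projection of $\one_{(0,t)}$ onto the span of $(\frac12-v)_+$. In the second range, $\|\psi_t\|^2=6t^2(1-t)^2$ and $t(1-t)\ge2/9$. In both ranges, therefore,
\begin{equation}\label{eq:psi}
\|\psi_t\|^2\ge\tfrac89t(1-t).
\end{equation}

For $s\le t$, the residual $\one_{(0,s)}-\psi_s$ is orthogonal to $\psi_t$. This follows from Lemma~\ref{lem:hinge} if $s\le1/3$, and from the proportionality of $\psi_s$ and $\psi_t$ otherwise. The residual is nonpositive on $(s,1)$, so
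\[
\langle\one_{(0,s)}-\psi_s,\one_{(0,t)}-\psi_t\rangle\le\int_0^s(1-\psi_s)=s-\|\psi_s\|^2 .
\]
Define $y\in\K_{\us}$ by $y(1-v)=\frac12\sum_m\nu_m\psi_{t_m}(v)$ for $v\le1/2$. By \eqref{eq:proj},
\[
\|P_{\K_{\us}}\gamma\|^2\ge\|\gamma^{\mathrm a}\|^2-\|\gamma^{\mathrm a}-y\|^2
\ge\tfrac12\sum_{m,n}\nu_m\nu_n\|\psi_{t_m\wedge t_n}\|^2 .
\]
For $t=t_m\wedge t_n$ we have $\langle e_{a_m},e_{a_n}\rangle\le t(1-t)$. By \eqref{eq:psi}, the right-hand side is at least $\frac49\|\gamma\|^2$. \qed

\subsection{Proof of Proposition~\ref{prop:u}}

\emph{Step 1: fitting the steps.} Define
\[
p_a=\begin{cases}
1-\pi_a,&0<a\le1/6,\\
\text{the projection of $\one_{(a,1)}$ onto $S_{1/4}$},&1/6\le a\le1/2,\\
\pi_{1-a}(1-\cdot),&1/2\le a<1 .
\end{cases}
\]
The definitions agree at $a=1/6$ and $a=1/2$ by Lemma~\ref{lem:hinge}. Lemma~\ref{lem:spline} applies directly when $1/4\le a\le1/2$. When $1/6\le a\le1/4$, it applies after reflection, with $\xi=3/4$ and $t=a$. Thus every $p_a$ is nondecreasing, the residual $r_a=\one_{(a,1)}-p_a$ has mean zero, and $e_a-r_a\in\K_{1/4}$.

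Write $k(a,b)=\langle r_a,r_b\rangle$, and let $a\le b$. If $a\le1/6$, then $r_a=-\varrho_a$, and $p_b$ is affine on $(0,3a/2)$. Hence
\begin{equation}\label{eq:k1}
k(a,b)=\int_b^1\pi_a\le\frac a9\qquad(a\le1/6),
\end{equation}
and this vanishes when $b\ge1/4$.

If $a\ge1/6$, then $\langle p_a,r_b\rangle=0$. For $b\le1/2$ this holds because $p_a\in S_{1/4}$. For $b\ge1/2$ it holds because $p_a$ is affine on the support $[(3b-1)/2,1]$ of $r_b$. Therefore
\begin{equation}\label{eq:k2}
k(a,b)=\int_a^1r_b=\int_0^ap_b\qquad(1/6\le a\le b).
\end{equation}
For $b\ge1/4$, these two formulas give $\int_0^{1/6}p_b=0$, so $p_b\ge0$ on $[1/6,1)$. It follows that
\begin{equation}\label{eq:convex}
k(\cdot,b)\text{ is convex and nondecreasing on }(0,b]\qquad(b\ge1/4).
\end{equation}

On the diagonal, Lemma~\ref{lem:hinge} and \eqref{eq:spline} yield
\begin{equation}\label{eq:diag}
k(b,b)=\begin{cases}
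b/9,&b\le1/6,\\
b\bigl[\frac19+\theta^2(\frac98-\frac{21}{16}\theta)\bigr],&1/6\le b\le1/4,\quad\theta=4b-\frac23,\\[2pt]
\frac1{36}(2+2\omega+3\omega^2-10\omega^3-13\omega^4),&1/4\le b\le1/2,\quad\omega=1-2b,\\[2pt]
(1-b)/9,&b\ge1/2 .
\end{cases}
\end{equation}

\medskip\noindent\emph{Step 2: using the skewness condition.} Put $\omega_a=(\min\{a,1-2a\})_+$. For $a\ge1/2$ let $z_a=0$. For $a<1/2$ let $\hat a=\max\{a,1/3\}$ and
\[
z_a=\one_{(0,1/3)}+\one_{(2/3,1)}-\frac4{3(1-2\hat a)}\one_{(\hat a,1/2)} .
\]
These functions have mean zero. The average of $x$ over $(\hat a,1/2)$ is at most $x(\frac12-)$, so \eqref{eq:skew} gives $\langle z_a,x\rangle\ge0$. Hence
\begin{equation}\label{eq:q}
q_a:=e_a+\tfrac27\omega_az_a\qquad\text{satisfies}\qquad\langle e_a,x\rangle\le\langle q_a,x\rangle .
\end{equation}
For $a<1/2$, integration gives
\[
\langle z_a,e_b\rangle=\begin{cases}
-\min\{b,\frac13\},&b\le\hat a,\\[2pt]
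\frac13-\frac23\,\frac{1-2b}{1-2\hat a},&\hat a\le b\le\frac12,\\[2pt]
\min\{\frac13,1-b\},&b\ge\frac12,
\end{cases}
\]
and $\langle z_a,z_b\rangle=\frac23+\frac8{9(1-2\hat a)}$ for $a\le b<1/2$.

\medskip\noindent\emph{Step 3: the pointwise inequality.} Define the symmetric function
\[
\Delta(a,b)=\langle e_a,e_b\rangle-\langle r_a,r_b\rangle-\tfrac79\langle q_a,q_b\rangle .
\]
It is continuous on $(0,1)^2$, because $a\mapsto r_a$ and $a\mapsto q_a$ are continuous in $L^2$; note that $\omega_a\|z_a\|\to0$ as $a\uparrow1/2$. We claim that
\begin{equation}\label{eq:claim}
\Delta(a,b)\ge0\ \text{ for all }a,b,\qquad\Delta(b,b)>0\ \text{ for }b\ne1/2 .
\end{equation}
For $a\le b$, write $\Delta=\frac29R-k$, where
\[
R(a,b)=a(1-b)-\omega_a\langle z_a,e_b\rangle-\omega_b\langle z_b,e_a\rangle-\tfrac27\omega_a\omega_b\langle z_a,z_b\rangle .
\]

\smallskip\noindent\emph{Case $b\le1/3$.} Here $R(a,b)=a(1+b/21)>a$, so it suffices to prove $k(a,b)\le2a/9$. For $a\le1/6$, use \eqref{eq:k1}. For $a\ge1/6$, monotonicity of $p_b$ and \eqref{eq:k2} give $k(a,b)\le(a/b)k(b,b)$. It remains to show $k(b,b)\le2b/9$ on $[1/6,1/3]$.

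On $[1/6,1/4]$, this follows from \eqref{eq:diag}, since $\theta\le\frac13$ and $\theta(\frac98-\frac{21}{16}\theta)\le\frac{27}{112}<\frac13$. On $[1/4,1/3]$, it is equivalent to
\[
Q(\omega):=2-6\omega-3\omega^2+10\omega^3+13\omega^4\ge0,\qquad \tfrac13\le\omega\le\tfrac12 .
\]
The polynomial is convex on this interval, with the exact values $Q(0.4)=0.0928$ and $Q'(0.4)=-0.272$. Thus $Q\ge0.0928-0.0272>0$.

\smallskip\noindent\emph{Case $b\ge1/2$.} Now $R(a,b)=a(1-b)-\omega_a\min\{\frac13,1-b\}$, which is piecewise affine in $a$ with breakpoints $1/3$ and $1/2$. By \eqref{eq:convex}, $\Delta(\cdot,b)$ is concave between breakpoints. As $\Delta(0+,b)=0$, only $a=1/3$, $a=1/2$ and $a=b$ need checking. We have
\[
\Delta(b,b)=\tfrac19(1-b)(2b-1),\qquad
k(\tfrac12,b)\le k(b,b)=\tfrac19(1-b)=\tfrac29R(\tfrac12,b).
\]
At $a=1/3$, formula \eqref{eq:k2} gives
\[
k(\tfrac13,b)=\frac{(5/9-b)_+^2}{1-b},\qquad\text{while}\qquad \tfrac29R(\tfrac13,b)=\tfrac2{27}(\tfrac23-b)_+ .
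\]
The first quantity vanishes for $b\ge5/9$. For $1/2\le b\le5/9$ it is at most $1/144$, while the second is at least $2/243>1/144$.

\smallskip\noindent\emph{Case $1/3<b<1/2$.} With $\omega=1-2b$,
\[
R(a,b)=\begin{cases}
a\bigl(\frac16+\frac{107}{42}\omega\bigr),&a\le\frac13,\\[3pt]
a(1-b)-\frac{1-2a}3+\omega-\frac{2\omega}7\bigl[\frac23(1-2a)+\frac89\bigr],&\frac13\le a\le b .
\end{cases}
\]
This is again piecewise affine in $a$, so it suffices to check $a=1/3$ and $a=b$.

For $b\in[1/3,1/2]$, we have $p_b\in S_{1/4}$, so $k(\frac13,b)=\int_b^1(1-p_{1/3})$. This is convex in $b$, whereas $R(\frac13,b)$ is affine. Hence $\Delta(\frac13,\cdot)$ is concave on $[1/3,1/2]$. It is nonnegative at both endpoints by the previous cases, and so throughout.

On the diagonal, $R(b,b)=\frac14+\frac{26}{63}\omega-\frac{37}{84}\omega^2$. By \eqref{eq:diag},
\[
36\Delta(b,b)=\omega\Bigl(\frac{82}{63}-\frac{137}{21}\omega+10\omega^2+13\omega^3\Bigr).
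\]
The first three terms in parentheses form a positive quadratic, because $(137/21)^2<43<40\cdot82/63$. This proves \eqref{eq:claim}.

\medskip\noindent\emph{Step 4: summation.} Let $\gamma=\sum_m\nu_me_{a_m}$ be a finite sum with $\nu_m\ge0$, and put $r=\sum_m\nu_mr_{a_m}$ and $q=\sum_m\nu_mq_{a_m}$. Then $\gamma-r\in\K_{1/4}$, and $0\le\langle\gamma,x\rangle\le\langle q,x\rangle\le\|q\|$ by \eqref{eq:q}. Therefore
\begin{equation}\label{eq:sum}
\|P_{\K_{1/4}}\gamma\|^2\ge\|\gamma\|^2-\|r\|^2
\ge\tfrac79\langle\gamma,x\rangle^2+\sum_{m,n}\nu_m\nu_n\Delta(a_m,a_n).
\end{equation}
The stated inequality follows from \eqref{eq:claim} and density.

If $x\ne2e_{1/2}$, the Stieltjes measure $dx$ has a support point in $(0,1)\setminus\{1/2\}$. Choose an open interval $J$ around it such that $\Delta\ge\delta>0$ on $J\times J$. Apply \eqref{eq:sum} to the dyadic averages of $x$. They converge to $x$ in $L^2$, and the lower limit of their total jumps in $J$ is at least $dx(J)>0$. In the limit, $\|P_{\K_{1/4}}x\|^2\ge\frac79+\delta\,[dx(J)]^2>\frac79$. \qed

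\subsection{Proof of Theorem~\ref{th:main}}

\emph{Existence.} The entries equal to $1$ and the case of constant $X$ are trivial. Assume that $X$ has mean zero, variance one, and quantile function $x$.

If $X'$ is an independent copy, then $Y=X-X'$ is symmetric, has variance $2$, and satisfies $\mathbb E[Y\mid X]=X$. The difference of two independent copies of a unimodal variable is unimodal \citep{HL54,DJ88}. This gives the entries $2$.

If $U$ is uniform on $(0,1)$ and independent of $X$, then $Y=2UX$ is unimodal by Khintchine's representation \citep[Chapter~1]{DJ88}. It has variance $4/3$, satisfies $\mathbb E[Y\mid X]=X$, and is symmetric when $X$ is. This gives the entry $4/3$.

Proposition~\ref{prop:us} gives $\langle\gamma,\frac23x\rangle\le\|P_{\K_{\us}}\gamma\|$ for all $\gamma\in\K$. Lemma~\ref{lem:dual}(i), with $h=0$ and $d=0$, provides $y\in\K_{\us}$ with $\|y\|\le1$ and $x\preceq\frac32y$. This gives the entry $9/4$.

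For the entries $9/7$, replace $X$ by $-X$ if necessary so that \eqref{eq:skew} holds. Proposition~\ref{prop:u} and Lemma~\ref{lem:dual}(i) then provide $y\in\K_{1/4}$ with $\|y\|\le1$ and $x\preceq3y/\sqrt7$.

\medskip\noindent\emph{Optimality.} If $\|x\|=1$ and $x\preceq y\in\K_j$, then $\langle x,y\rangle\ge1$, so $N_j(x)\ge1/\|y\|$. The infimum in \eqref{eq:angle} is thus at least $c_{ij}$. The reverse inequality, which we now prove, also shows that $\kappa_{ij}$ cannot be lowered. The values at single steps agree with known ES bounds, but we include proofs.

For the entries $2$, let $w(u)=(u-1+t)_+$ with $t\le1/2$, and $x=w-\int w\in\K_{\uni}$. Then $\|x\|^2\ge(1-t)\|w\|^2$, while $N_{\us}(x)^2\le N_{\sym}(x)^2=\|x^{\mathrm a}\|^2=\|w\|^2/2$. Let $t\downarrow0$.

For the entry $4/3$, write a standardized symmetric unimodal variable as $UZ$, with $Z$ independent of $U$ and $\mathbb EZ^2=3$. Its quantile $y$ satisfies $\langle2e_{1/2},y\rangle=\mathbb E|UZ|\le\sqrt3/2$.

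For the entry $9/4$, let $t\le1/3$ and $y=\frac12[\pi_t(1-\cdot)-\pi_t]\in\K_{\us}$. By Lemma~\ref{lem:hinge}, $e_{1-t}^{\mathrm a}-y$ is orthogonal to $y$ and has nonpositive inner product with all of $\K_{\us}$. Hence
\begin{equation}\label{eq:ESproj}
P_{\K_{\us}}e_{1-t}=\tfrac12[\pi_t(1-\cdot)-\pi_t],\qquad\|P_{\K_{\us}}e_{1-t}\|^2=\frac{4t}9 .
\end{equation}
Divide by $\|e_{1-t}\|^2=t(1-t)$ and let $t\downarrow0$.

For the entries $9/7$, it suffices to show $\|e_{1/2}-y\|^2\ge1/18$ for all $y\in\K_{\uni}$, since then $N_{\uni}(e_{1/2})^2\le\frac14-\frac1{18}=\frac79\|e_{1/2}\|^2$. By reflection, assume $y\in\K_\xi$ with $\xi\le1/2$, and put $\zeta=\max\{\xi,1/4\}$. Let $p$ be the projection of $\one_{(1/2,1)}$ onto $S_\zeta$, with residual $r$. Lemma~\ref{lem:spline} with $t=1/2$ gives $p(1)>1$ and
\[
\|r\|^2=\tfrac1{18}+\tfrac38\theta^2(\tfrac12-\theta)\ge\tfrac1{18}.
\]
Since $\int_{1/2}^1r=\|r\|^2>0$, the residual has a zero $u_1\in(1/2,1)$. Its weak signs are $+,-,+,-$ on the four intervals separated by $\zeta/3$, $1/2$ and $u_1$.

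Let $l\in S_\zeta$ interpolate $y$ at these three points. On $[\zeta,1)$, the function $y-l$ is convex and vanishes at $1/2$ and $u_1$. Hence $r(y-l)\le0$ there, and $(y-l)(\zeta)\ge0$. If $\zeta=1/4$, then $\theta=0$ and $r$ vanishes on $(0,\zeta)$. Otherwise $y-l$ is concave on $(0,\zeta]$, vanishes at $\zeta/3$, and is nonnegative at $\zeta$. It is then nonpositive before $\zeta/3$ and nonnegative after, so again $r(y-l)\le0$.

It follows that $\langle r,y\rangle=\langle r,y-l\rangle\le0$. Consequently, $\|e_{1/2}-y\|\,\|r\|\ge\langle e_{1/2}-y,r\rangle\ge\|r\|^2$, as required. \qed

\subsection{Proof of Corollary~\ref{cor:dist}}

Optimizing over location and scale gives $\inf_{G\in\M^j}d_W^2(F,G)=\sigma_F^2(1-N_j(f)^2)$. Normalizing the majorant of $f$ from Theorem~\ref{th:main} gives a unit vector $y\in\K_j$ with $\langle f,y\rangle\ge c_{ij}$. Both bounds follow, the second by \eqref{eq:dw}, and their optimality follows from \eqref{eq:angle}.

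The preceding proof shows that $N_{\uni}(2e_{1/2})=\sqrt7/3$. For any other $f$, Proposition~\ref{prop:u}, applied to $f$ or its reflection, gives $N_{\uni}(f)>\sqrt7/3$. \qed

\section{Proofs of the results in Section~\ref{sec:risk}}\label{app:B}

\subsection{Proof of Theorem~\ref{th:any}}

Write $G^{-1}=\mu+\sigma x$. Theorem~\ref{th:main} gives $y\in\K_j$ with $x\preceq y$ and $1\le\|y\|\le1/c$. Then $\tilde x=y/\|y\|$ satisfies $cx\preceq\tilde x$. Let $\widetilde G$ have quantile $\mu+\sigma\tilde x$. Testing the order against $f$ and using \eqref{eq:dw} gives
\[
d_W^2(F,\widetilde G)\le A_F-c\,[A_F-d_W^2(F,G)]\le\epsilon' .
\]
Testing it against $\gamma_g$ gives the comparison of loadings.

Every unit vector $x\in\K_i$ equals $\gamma_g$ for the concave distortion $g(t)=\int_{1-t}^1x$. For this distortion, $L_j(\infty)/L_i(\infty)=N_j(x)$, so optimality follows from \eqref{eq:angle}. By the proof of Corollary~\ref{cor:dist}, equality for $(\gen,\uni)$ holds exactly when $\gamma_g$ is a multiple of $e_{1/2}$. This is the stated condition on $g$. \qed

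\subsection{Proof of Theorem~\ref{th:same}}

If a closed convex cone $\C$ contains $f$, then $\dist(\eta+\lambda f,\C)\le\dist(\eta,\C)$ for all $\eta\in\mathcal H$ and $\lambda\ge0$. By \eqref{eq:proj},
\begin{equation}\label{eq:shift}
\|P_\C(\eta+\lambda f)\|^2\ge\|\eta+\lambda f\|^2-\dist^2(\eta,\C).
\end{equation}
If also $\eta\in\K$ and $\|P_\C\eta\|\ge c\|\eta\|$ with $0\le c\le1$, then $\langle\eta,f\rangle\ge0$ gives
\begin{equation}\label{eq:shrink}
\|P_\C(\eta+\lambda f)\|^2\ge c^2\|\eta\|^2+2\lambda\langle\eta,f\rangle+\lambda^2\ge\|c\eta+\lambda f\|^2 .
\end{equation}

Now let $\C=\K_j$, $c=c_{ij}$, and $G^{-1}=\mu+\sigma x$ with $G\in\M^i_\epsilon$. Given $\gamma\in\K$, put $\eta=\gamma$ if $i=\gen$, and $\eta=\gamma^{\mathrm a}$ if $i=\sym$. Then $\eta\in\K_i$, so \eqref{eq:angle} and \eqref{eq:shrink} yield
\[
\langle\gamma,cx\rangle+\lambda\langle f,x\rangle=\langle c\eta+\lambda f,x\rangle
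\le\|P_\C(\eta+\lambda f)\|=\|P_\C(\gamma+\lambda f)\| .
\]
Lemma~\ref{lem:dual}(i) provides $y\in\C$ with $\|y\|\le1$, $cx\preceq y$ and $\langle f,y\rangle\ge\langle f,x\rangle$. In particular $y\ne0$, and the last two relations persist for $y/\|y\|$. The quantile $\mu+\sigma y/\|y\|$ defines the required $\widetilde G\in\M^j_\epsilon$.

For optimality, let $i=\gen$ and $d=d_\epsilon<1$. Ratios of loadings are unchanged by rescaling $\gamma_g$, so for $\ES_\alpha$ we may use $\gamma=e_\alpha/\|e_\alpha\|$. For $\alpha\ge2/3$, its projection onto $\C$ is $\gamma^{\mathrm a}$ or is given by \eqref{eq:ESproj}. In both cases, as $\alpha\uparrow1$, the norm of $P_\C\gamma$ tends to $c$ and the measure of its support tends to zero. Hence $\langle P_\C\gamma,f\rangle\to0$, and
\[
\|P_\C(\gamma+\lambda f)\|\le\|P_\C\gamma+\lambda f\|\longrightarrow\sqrt{c^2+\lambda^2}.
\]
By Lemma~\ref{lem:dual}(ii), the upper limit of the rescaled loading for class $j$ is at most
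\[
\sigma\inf_{\lambda\ge0}\{\sqrt{c^2+\lambda^2}-\lambda d\}=c\sigma\sqrt{1-d^2}.
\]
Since $\|\gamma+\lambda f\|^2\ge1+\lambda^2$, the rescaled general loading is at least $\sigma\sqrt{1-d^2}>0$. The ratio is always at least $c$, so it tends to $c$. \qed

\subsection{Proof of Theorem~\ref{th:tail}}

The function $w=g'(1-\cdot)$ is nonnegative and nondecreasing, vanishes on $(0,\alpha)$, and has integral one. Put $\gamma=w-1$ and $W=\|w\|^2\ge1/(1-\alpha)$. Then $\|\gamma^{\mathrm a}\|^2=W/2$. Define
\[
T_1=\|\gamma-\gamma^{\mathrm a}\|^2=\frac W2-1\ge\Bigl(\alpha-\frac12\Bigr)W,\qquad T_2=\frac W{18}.
\]

Suppose first that $w=\sum_m\nu_m\one_{(1-t_m,1)}$ is a finite sum with $\nu_m\ge0$ and $t_m\le1/3$. The function $y=\sum_m\nu_m\pi_{t_m}(1-\cdot)$ is convex, vanishes on $(0,1/2)$, and has the same integral as $w$. Lemma~\ref{lem:hinge} gives $\|w-y\|^2\le W/9$. Moreover, $y^{\mathrm a}\in\K_{\us}$ and $\|w^{\mathrm a}-y^{\mathrm a}\|^2=\|w-y\|^2/2$. By approximation, every admissible $w$ satisfies
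\begin{equation}\label{eq:taildist}
\dist^2(\gamma,\K_{1/2})\le W/9,\qquad\dist^2(\gamma^{\mathrm a},\K_{\us})\le T_2 .
\end{equation}
Below, we evaluate loadings through \eqref{eq:L} and Lemma~\ref{lem:dual}(ii), with $d=d_\epsilon$.

\smallskip\noindent(i) Since $W/9\le W/6\le T_1$, equations \eqref{eq:shift} and \eqref{eq:taildist} give
\[
\|P_{\K_{1/2}}(\gamma+\lambda f)\|^2\ge\|\gamma+\lambda f\|^2-T_1=\|\gamma^{\mathrm a}+\lambda f\|^2=\|P_{\K_{\sym}}(\gamma+\lambda f)\|^2 .
\]
Take square roots, subtract $\lambda d$, and take the infimum over $\lambda\ge0$.

\smallskip\noindent(ii) As $T_2=\|\gamma^{\mathrm a}\|^2/9$, inequality \eqref{eq:shrink} holds with $\C=\K_{\us}$, $\eta=\gamma^{\mathrm a}$ and $c=2\sqrt2/3$. Thus
\[
L_{\us}(\epsilon)\ge\sigma\inf_{\lambda\ge0}\{\|c\gamma^{\mathrm a}+\lambda f\|-\lambda d\}=cL_{\sym}(\epsilon).
\]
By \eqref{eq:ESproj}, equality holds for $\ES_\alpha$ at $\epsilon=\infty$.

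\smallskip\noindent(iii) Put $r=\langle\gamma,f\rangle\ge0$, $n=\|\gamma^{\mathrm a}-rf\|$ and $m=\sqrt{(n^2-T_2)_+}$. For $z\ge0$, let
\[
\Phi(z)=\inf_{\lambda\ge0}\bigl\{\sqrt{(\lambda+r)^2+z^2}-\lambda d\bigr\}.
\]
This function is nondecreasing. It is convex as the partial infimum of a jointly convex function. Explicitly, $\Phi(z)=rd+z\sqrt{1-d^2}$ if $zd\ge r\sqrt{1-d^2}$, and $\Phi(z)=\sqrt{r^2+z^2}$ otherwise.

The squared distance from $\gamma^{\mathrm a}+\lambda f$ to $\K_{\us}$ is at most $T_2$ by \eqref{eq:taildist}. It is also at most $n^2$, because $(\lambda+r)f\in\K_{\us}$. Therefore
\begin{equation}\label{eq:bracket}
L_{\gen}(\epsilon)=\sigma\Phi\bigl(\sqrt{n^2+T_1}\bigr),\qquad
L_{\sym}(\epsilon)=\sigma\Phi(n),\qquad
L_{\us}(\epsilon)\ge\sigma\Phi(m).
\end{equation}

Let $\beta=\sqrt{T_2/(T_1+T_2)}\le(18\alpha-8)^{-1/2}$. We claim that
\[
n\le\beta\sqrt{n^2+T_1}+(1-\beta)m .
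\]
If $n^2\le T_2$, this follows by squaring, since $m=0$. Otherwise it is the Euclidean triangle inequality applied to
\[
(m,\sqrt{T_2})=\beta\,(m,\sqrt{T_1+T_2})+(1-\beta)(m,0).
\]
Monotonicity and convexity of $\Phi$ now give $L_{\sym}\le\beta L_{\gen}+(1-\beta)L_{\us}$. Since $L_{\gen}\ge L_{\us}$, this proves (iii).

For optimality, take $\rho_g=\ES_\alpha$, so that $\beta=(18\alpha-8)^{-1/2}$. Choose $F$ with $f=P_{\K_{\us}}\gamma/\|P_{\K_{\us}}\gamma\|$. Then $n^2=T_2$ by \eqref{eq:ESproj}, and $L_{\us}(\epsilon)=\sigma r$ at every feasible budget. As $\epsilon\downarrow\epsilon_{\min}$, we have $d\uparrow1$, and for $d$ close to one
\[
\frac{L_{\sym}-L_{\us}}{L_{\gen}-L_{\us}}
=\frac{\sqrt{T_2}\sqrt{1-d^2}-r(1-d)}{\sqrt{T_1+T_2}\sqrt{1-d^2}-r(1-d)} .
\]
This ratio tends to $\beta$. \qed

\end{document}
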